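# The dimension factor in a low-complexity secant minimization algorithm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The first $\mathscr L^k$QN algorithm of Di Fiore, Fanelli and Zellini solves the secant equation in a matrix algebra defined by two explicit Householder matrices, with $O(n)$ operations per step. We show that, with these matrices, the number of steps can grow linearly with $n$, even for well conditioned functions and exact line searches.

Consider reducing the error by a factor $T\ge2$ on smooth strongly convex functions of condition number $\kappa$, with Wolfe steps, in the worst case over the function, the starting point and the initial matrix. For one of the algorithm's two search directions this takes $\Theta(n\kappa\log T)$ steps, if $n$ is large and $\kappa$ is bounded away from 1. The bound is attained on quadratics. For the other direction it takes between $\Omega(n\kappa\log T)$ and $O(n\kappa^2\log T)$ steps, if $n$ and $\kappa$ are large. Changing two auxiliary vectors in the construction removes the factor $n$ from both upper bounds.

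KEY WORDS: unconstrained minimization; quasi-Newton methods; matrix algebras; Householder matrices; lower bounds

## 1. INTRODUCTION

This paper determines how the number of iterations of a quasi-Newton algorithm from Reference [1] depends on the number $n$ of variables. The algorithm minimizes $f:\mathbb R^n\to\mathbb R$ by steps $x_{k+1}=x_k+\lambda_kd_k$. Set $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

After each step, the algorithm builds a product of two Householder matrices. The algebra diagonalized by this product contains a positive definite (p.d.) matrix $X_k$ with $X_ks_k=y_k$, denoted there by $\mathscr L^{k+1}_{\mathbf{sy}}$. The next direction is one of

$$d_{k+1}=\begin{cases}-\varphi(X_{k-1},s_k,y_k)^{-1}g_{k+1}&\text{(I)}\\ -X_k^{-1}g_{k+1}&\text{(II)}\end{cases}$$

where $\varphi$ is the BFGS update. This is Algorithm 1 of Reference [1]. A step costs $O(n)$ operations, against $O(n\log n)$ for the $\mathscr L$QN methods [2] and $O(n^2)$ for BFGS.

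The convergence theorem in Reference [1] concerns a second algorithm, based on best approximations in the Frobenius norm. Convergent secant methods of that kind were later obtained in References [3, 4]. Those proofs use trace and determinant inequalities which Algorithm 1 does not impose. Algorithm 1 was tested in Reference [1] for $n\le32$, and we know of no analysis of its iteration count. General lower bounds for first-order methods cannot reveal a growth with $n$, since steepest descent reduces the error by a factor $T$ in $O(\kappa\log T)$ steps in every dimension.

We prove that, for large $n$ and suitable initial data, the algorithm with the explicit Householder matrices of Reference [1] can satisfy

$$f(x_{k+1})-\min f\ \ge\ \Big(1-\frac C{n\kappa}\Big)\big(f(x_k)-\min f\big)>0\qquad\text{for every }k\ge0,\tag{1}$$

although every line search is exact. For direction (II), $\kappa$ may be any fixed number greater than 1, and $f$ is a quadratic on which the conjugate gradient method stops within four steps. For direction (I), $\kappa$ must exceed an absolute constant, and $f$ is strongly convex with Lipschitz gradient. In both cases the factor $n$ is sharp.

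The matrix $X_k$ can have one eigenvalue of order $\sqrt n$ times the central ones, and one of order $1/\sqrt n$ times them. This permits a single poor step. However, $X_k$ is rebuilt from scratch at each iteration, and its eigenvectors depend on the coordinate system. The main work is to make every step poor. We construct trajectories on which $x_{k+4}$ is a multiple of $x_k$, and then place them so that the Householder formulas return the eigenvectors we need.

Cyclic and self-similar trajectories were used for non-convex counterexamples by Powell [5], Dai [6] and Mascarenhas [7]. Recent constructions concern BFGS-type methods on non-convex functions [8], DFP on uniformly convex functions [9], and the Barzilai–Borwein method on quadratics [10]. They address failure of convergence, or of superlinear convergence, in a fixed dimension.

Section 2 recalls the algorithm and proves the upper bounds. Section 3 reduces the Householder construction to four variables. Sections 4 and 5 prove (1) for directions (II) and (I), respectively. Section 6 treats other choices of the algebra, and Section 7 collects the resulting complexities.

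## 2. THE $\mathscr L^k$QN ALGORITHM AND AN UPPER BOUND

Let $\mathscr F(\kappa)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient and $L/\mu\le\kappa$. As in Reference [1], the steps satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{2}$$

We fix $0<c_1\le\frac12$ and $c_1<c_2<1$. The initial data are $x_0$ and a p.d. matrix $B_0$, with $d_0=-B_0^{-1}g_0$ and $X_{-1}=B_0$.

Given $s,y$ with $s^Ty>0$, write $u=s/\|s\|$, $v=y/\|y\|$ and $\alpha=u^Tv$. The construction in Section 5 of Reference [1] uses the vectors

$$r=[\varepsilon\ \cdots\ \varepsilon\ \ 1]^T,\qquad \tilde r=[1\ \ \varepsilon\ \cdots\ \varepsilon]^T,\qquad \varepsilon=\frac{\alpha}{1+\sqrt{(1-\alpha)(1+(n-1)\alpha)}},\tag{3}$$

whose angle has cosine $\alpha$. With $H(h)=I-2hh^T/\|h\|^2$ and $H(0)=I$, it sets

$$h'=s-y-\frac{\|s\|r-\|y\|\tilde r}{\|r\|},\qquad h''=H(h')s-\frac{\|s\|}{\|r\|}r,\qquad U^T=H(h'')H(h').\tag{4}$$

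By Lemma 5.2 of Reference [1], $Ur=\|r\|u$ and $U\tilde r=\|r\|v$. The solution of $Xs=y$ diagonalized by $U$ is therefore

$$X(s,y)=\frac{\|y\|}{\|s\|}\,U\,\mathrm{diag}(1/\varepsilon,1,\dots,1,\varepsilon)\,U^T,\tag{5}$$

and $X_k=X(s_k,y_k)$. We also recall that

$$\varphi(X,s,y)^{-1}=V^TX^{-1}V+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty},\qquad\|V\|=1/\alpha.\tag{6}$$

The upper bound follows from the usual angle estimate, as in Reference [11], and a telescoping sum. Put $\gamma_k=s_k^Ty_k/\|s_k\|^2$.

**Theorem 2.1**
Let $f\in\mathscr F(\kappa)$ and let (2) hold. Suppose that, for some $K\ge1$ and all $k\ge0$, the eigenvalues of $X_k$ lie in $[\gamma_k/K,\,KL]$. Then, for $N\ge2$,

$$f(x_N)-\min f\le\exp\Big(-\frac{2c_1(1-c_2)(N-2-\log\kappa)}{\Lambda\kappa}\Big)\big(f(x_0)-\min f\big),$$

where $\Lambda=4K^2\kappa$ for (I) and $\Lambda=K^2$ for (II). For the matrices (5) one can take $K=2\sqrt n$.

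*Proof*
We have $\mu\le\gamma_k\le\|y_k\|^2/s_k^Ty_k\le L$. Write $d_k=-B_k^{-1}g_k$, and let $\theta_k$ be the angle between $d_k$ and $-g_k$. The second condition in (2) gives $\gamma_k\|s_k\|\ge(1-c_2)\|g_k\|\cos\theta_k$. The first then gives

$$f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)\cos^2\theta_k}{\gamma_k}\|g_k\|^2\ge\frac{2\mu c_1(1-c_2)}{\gamma_k\,\mathrm{cond}(B_k)}\big(f(x_k)-\min f\big).$$

For $k\ge2$ we have $\mathrm{cond}(B_k)\le\Lambda L/\gamma_{k-1}$. This is immediate for (II). For (I), $\|B_k\|\le KL+L\le2KL$, and (6) gives

$$\|B_k^{-1}\|\le\frac L{\gamma_{k-1}}\cdot\frac K\mu+\frac1{\gamma_{k-1}}\le\frac{2K\kappa}{\gamma_{k-1}}.$$

The stated estimate now follows from

$$\sum_{k=2}^{N-1}\frac{\gamma_{k-1}}{\gamma_k}\ge\sum_{k=2}^{N-1}\Big(1+\log\frac{\gamma_{k-1}}{\gamma_k}\Big)\ge N-2-\log\kappa.$$

Finally, the extreme eigenvalues of (5) are $(\varepsilon/\alpha)\,s^Ty/\|s\|^2$ and $(\alpha/\varepsilon)\|y\|^2/s^Ty$, and $\alpha/\varepsilon\le1+\sqrt n$. □

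## 3. REDUCTION TO FOUR VARIABLES

Let $n\ge4$. Put $\delta=(n-2)^{-1/2}$, $e=e_1$ and $m=\delta[0\ 1\cdots1\ 0]^T$. Choose a unit vector $m'$ orthogonal to $e,m,e_n$, and identify $W=\mathrm{span}\{e,m,e_n,m'\}$ with $\mathbb R^4$. In this orthonormal basis,

$$r=(\delta t,t,1,0),\qquad\tilde r=(1,t,\delta t,0),\qquad t=\frac\varepsilon\delta=\frac{\alpha}{\delta+\sqrt{\alpha(1-\alpha)+(1-\alpha^2)\delta^2}}.\tag{7}$$

Thus $n$ enters only through $\delta$, which we treat as a real parameter. For $0<\alpha<1$, these expressions are smooth at $\delta=0$.

Let $u,v\in W$ with $0<\alpha<1$. Call a unit vector $b\in W$ *admissible* if

$$b^Tv=\varepsilon\,b^Tu,\qquad(1-\varepsilon)\,b^Tu=\sqrt{1-\alpha}.\tag{8}$$

Since $\tilde r-r=(1-\varepsilon)(e-e_n)$, we have $\|r\|\sqrt{1-\alpha}=1-\varepsilon$. Hence (8) says that $(u,v,b)$ has the same Gram matrix as the independent triple $(r/\|r\|,\tilde r/\|r\|,e_n)$. There is a unique $M\in SO(4)$ mapping the latter triple to $(u,v,b)$. We call it the *frame*. Define

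$$a=Me=b+\frac{v-u}{\sqrt{1-\alpha}}.\tag{9}$$

For $\delta\neq0$, define also $Z=M\,\mathrm{diag}(\varepsilon,1,1/\varepsilon,1)M^T$. Then $Zv=u$, and

$$Zg=g-(1-\varepsilon)(a^Tg)\,a+(1-\varepsilon)\frac{b^Tg}\varepsilon\,b.\tag{10}$$

If the matrix $U$ in (4) agrees with $M$ on $W$, then $X(s,y)^{-1}$ is a positive multiple of $Z$ there. We shall first choose admissible vectors freely. The next two lemmas show how one rotation of the whole problem makes (4) reproduce four such choices.

**Lemma 3.1**
Let $J$ be orthogonal, with $Jr=\|r\|u$ and $J\tilde r=\|r\|v$. If $r$, $\tilde r$ and the fixed vectors of $J$ span $\mathbb R^n$, then $U=J$.

*Proof*
If $Jw=w$, then $w^Tu=w^Tr/\|r\|$ and $w^Tv=w^T\tilde r/\|r\|$. Hence $w\perp h'$, and then $w\perp h''$. So $Uw=w$, and $U$ agrees with $J$ on a spanning set. □

**Lemma 3.2**
Let $(u^*,v^*,b^*)$ be an admissible triple at $\delta=0$ whose frame $M^*$ fixes $e$. Let $R_0,\dots,R_3\in SO(4)$ fix both $e$ and a unit vector $\nu\perp e$ with $0<|\nu^Tu^*|<1$. Let two of the signs $\vartheta_0,\dots,\vartheta_3$ be $+1$ and two be $-1$. Assume $R_j\ne R_k$ whenever $j\ne k$ and $\vartheta_j=\vartheta_k$.

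Suppose that $\delta>0$ is small enough and that the admissible triples $(u_k,v_k,b_k)$ are close enough to $\vartheta_kR_k(u^*,v^*,b^*)$. Then there is $\Psi\in SO(4)$ with the following property. For $k=0,\dots,3$ and all positive multiples $s,y$ of $u_k,v_k$, the matrix $X(\Psi s,\Psi y)^{-1}$ acts on $W$ as a positive multiple of $\Psi Z_k\Psi^T$.

*Proof*
By Lemma 3.1, applied to $\Psi M_k\oplus I$, it suffices to find $\Psi$ such that each $\Psi M_k$ fixes pointwise a plane complementary to $\mathrm{span}\{r_k,\tilde r_k\}$ in $W$. After a preliminary rotation we may assume $M^*=I$.

Identify $W$ with the quaternions, with $e=1$. We use the classical representation of $SO(4)$ by pairs of unit quaternions [12]. We have $R_kz=q_kz\bar q_k$, where $q_k$ lies in the subalgebra $\mathscr C=\mathrm{span}\{1,\nu\}$. The two $q_k$ belonging to either sign span $\mathscr C$. Moreover $M_kz=l_kz\bar l'_k$, with $(l_k,l'_k)$ close to $(\vartheta_kq_k,q_k)$.

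Consider the following five equations in two quaternions $P,D$:

$$\langle P,D\rangle=0,\qquad\mathrm{Re}\big((P+D)l_k\big)=\mathrm{Re}\big((P-D)l'_k\big),\quad k=0,\dots,3.\tag{11}$$

For the limit data, the last four say that $\mathrm{Re}(Dq_k)=0$ if $\vartheta_k=1$, and $\mathrm{Re}(Pq_k)=0$ if $\vartheta_k=-1$. Equivalently, $P,D\perp\mathscr C$. So $(P^*,0)$ is a solution for every unit $P^*\perp\mathscr C$, and the five differentials are independent there. By the implicit function theorem, (11) has a solution tending to $(P^*,0)$ as the data tend to their limits.

The first equation gives $|P+D|=|P-D|$. Set

$$\Psi z=(P+D)\,z\,\overline{(P-D)}\,/\,|P+D|^2.$$

Then $\Psi M_kz=lz\bar l'$ for two unit quaternions $l,l'$ with equal real parts. Such quaternions are conjugate, so $\Psi M_k$ has a non-zero fixed vector. As it lies in $SO(4)$, it fixes a plane.

The limit of $\Psi M_k$ is $z\mapsto\vartheta_kw_kz\bar w_k$, where $w_k=P^*q_k\perp\mathscr C$. Its fixed space is the plane $\mathrm{span}\{1,w_k\}$ if $\vartheta_k=1$, and the orthogonal plane if $\vartheta_k=-1$. The fixed planes of $\Psi M_k$ therefore converge to these planes.

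The limit of $\mathrm{span}\{r_k,\tilde r_k\}$ is $\mathrm{span}\{tm+e_n,\ 1+tm\}$, and $u^*$ is parallel to $tm+e_n$. The limit planes are thus complementary if $w_k^Tm'\ne0$ in the case $\vartheta_k=1$, and if $w_k^Tu^*\ne0$ in the case $\vartheta_k=-1$.

Since $0<|\nu^Tu^*|<1$ and $m'\perp u^*$, the vector $\nu$ is parallel to neither $m'$ nor $u^*$. As $P^*$ runs over the unit circle of $\mathscr C^\perp$, so does $w_k$. Each requirement therefore excludes only two values of $P^*$, and any other value works. □

## 4. A LOWER BOUND FOR DIRECTION (II)

**Theorem 4.1**
For every $\kappa_1>1$ there are $n_0$ and $C$ with the following property. If $n\ge n_0$ and $\kappa\ge\kappa_1$, there exist a quadratic $f\in\mathscr F(\kappa)$, a point $x_0$ and a p.d. matrix $B_0$ such that method (II), with the matrices (5) and exact line searches, satisfies (1) and (2).

*Proof*
Fix $\omega\in(0,\pi/2)$, and let $\sigma$ range over a compact subset of $[0,1]$ on which

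$$\chi=\frac{1-\cos\omega-\sigma\sin^3\omega}{2\cos\omega}\qquad\text{satisfies}\qquad0<|\chi|<1.\tag{12}$$

All estimates below are uniform in $\sigma$.

*The trajectory.* In the plane $\mathrm{span}\{m,e_n\}$ take unit vectors $p_0,p_1$ at angle $\omega$. In the same plane take unit vectors $p'_j\perp p_{1-j}$ with $p_j^Tp'_j=\sin\omega$. Given parameters $\xi_0,\xi_1$, set

$$w_j=p'_j+(\cot\omega+\delta\xi_j)e,\qquad G=\frac{w_0w_0^T+w_1w_1^T}{\sin\omega}+\sigma(ee^T+m'm'^T).$$

This matrix is p.d. on $W$ for $\sigma>0$. Define $z$ by $e^Tz=1$ and $z\perp w_0,w_1,m'$. Then $Gp_j=w_j$, $Gz=\sigma e$ and $Gm'=\sigma m'$, and the vectors $p_0,p_1,z,m'$ are $G$-orthogonal.

Given further parameters $A_0,A_1>0$, put $S=A_0^2+A_1^2$ and

$$z_0=A_0z+A_1m',\qquad z_1=A_1z-A_0m',\qquad x_j^\pm=A_j\Big(\frac{z_j}{\sigma S}\pm\delta p_j\Big).$$

The two planes $\mathrm{span}\{z_j,p_j\}$ are $G$-orthogonal. The $G$-orthogonal projection of $x_j^\mp$ on the line through $x_j^\pm$ is $\rho x_j^\pm$, where

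$$\rho=\frac{1-\sigma\delta^2S\sin\omega}{1+\sigma\delta^2S\sin\omega}.$$

Define

$$x_0=x_0^-+x_1^-,\quad x_1=\rho x_0^++x_1^-,\quad x_2=\rho x_0^++\rho x_1^+,\quad x_3=\rho^2x_0^-+\rho x_1^+,\quad x_{k+4}=\rho^2x_k.$$

Each step projects one summand, and consecutive steps act in different planes. For $f(x)=\frac12x^TGx$ we therefore have

$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0,\qquad f(x_{k+1})\ge\rho^2f(x_k).\tag{13}$$

Let $j=k\bmod2$ and $(\vartheta_0,\dots,\vartheta_3)=(1,1,-1,-1)$. For $0\le k\le3$, the step $s_k$ is a positive multiple of $\vartheta_kp_j-\delta\sin\omega\,z_j$. The gradients $g_{k+1},g_{k+2}$ are, in some order,

$$e+\delta\vartheta_kA_jw_j\pm\delta A_{1-j}w_{1-j}+O(\delta^2).\tag{14}$$

The vectors $u_k,v_k,g_k$ extend smoothly to $\delta=0$ and to $\sigma=0$.

*The equations.* At $\delta=0$ we have $\alpha_k=\sin^2\omega$ and $t=\tan\omega$. The vector $b_k=\vartheta_kp_{1-j}$ is admissible, and (9) gives $a_k=\vartheta_ke$. The vectors $b_k,u_k,v_k,m'$ are independent. Hence, for small $\delta$, there is a unique nearby admissible $b_k$ with $m'^Tb_k=\delta\psi_k$, where $\psi_k$ is a new parameter. It depends smoothly on all the parameters.

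We want $Z_kg_{k+1}$ to be parallel to $u_{k+1}$. Put $o_k=m'-(m'^Tu_{k+1})u_{k+1}$. The vectors $v_k,g_{k+2},o_k$ are independent and orthogonal to $u_{k+1}$. Also $v_k^TZ_kg_{k+1}=u_k^Tg_{k+1}=0$. It thus suffices to solve

$$E_k:=\frac{\varepsilon_k}{\delta^2}\,g_{k+2}^TZ_kg_{k+1}=0,\qquad E'_k:=\frac1\delta\,o_k^TZ_kg_{k+1}=0,\qquad k=0,\dots,3,\tag{15}$$

for the eight unknowns $A_j,\xi_j,\psi_k$.

The quotient $\zeta_k=b_k^Tg_{k+1}/\varepsilon_k$ is smooth, because its numerator vanishes identically at $\delta=0$. By (10), $Z_kg_{k+1}$ is smooth and equals $\zeta_kb_k$ at $\delta=0$. Thus $E_k$ and $E'_k$ are smooth too. Since $a_k=\vartheta_ke+O(\delta)$, (10) also gives

$$E_k=\tan^2\omega+\delta^{-2}(b_k^Tg_{k+1})(b_k^Tg_{k+2})+O(\delta).\tag{16}$$

*Solution of the equations.* Put $\beta=\vartheta_k\delta A_j\sin\omega$ and $\Delta=\delta\xi_j-\sigma\beta$. Apart from $O(\delta)$ components along $m'$, the vectors $\vartheta_ku_k$ and $\vartheta_kv_k$ have the directions of $p_j-\beta z$ and $p'_j+(\cot\omega+\Delta)e$. At $\delta=0$ we have $z=e-(\cos\omega/\sin^2\omega)(p_0+p_1)$. Hence, with errors $O(\delta^2)$,

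$$\vartheta_ke^Tu_k=-\beta,\qquad\vartheta_ke^Tv_k=\cos\omega+\Delta\sin^3\omega,$$

$$\alpha_k=\sin^2\omega-\cos\omega\,\big(\Delta\sin^3\omega+\beta(1+\cos\omega)\big).$$

As $a_k$ is a unit vector, $\vartheta_ke^Ta_k=1+O(\delta^2)$. Substituting in (9) gives, with the same error,

$$\vartheta_ke^Tb_k=-\frac{\Delta\sin^3\omega+\beta(1-\cos\omega)}{2\cos\omega}=-\delta\sin\omega\,(\vartheta_k\chi A_j+\xi'_j),\qquad\xi'_j=\frac{\xi_j\sin^2\omega}{2\cos\omega}.$$

By (14) and (16), the equations $E_k=0$ at $\delta=0$ are

$$A_{1-j}^2=\frac1{\cos^2\omega}+(\xi'_j\pm\chi A_j)^2,\qquad j=0,1.$$

They do not involve the $\psi_k$. They are solved by

$$\xi_0=\xi_1=0,\qquad A_0=A_1=\frac1{\cos\omega\sqrt{1-\chi^2}}.$$

Their Jacobian is non-singular there. Indeed, subtracting the linearized equations for the two signs gives $\chi\,d\xi'_j=0$. Adding them gives $dA_{1-j}=\chi^2dA_j$. By (12), all four differentials vanish.

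At this solution $|\zeta_k|=(1\pm\chi)/\sqrt{1-\chi^2}\ne1$. By (9) and (10), $E'_k$ at $\delta=0$ equals $(\zeta_k-\vartheta_k)\psi_k$ plus terms independent of $\psi_0,\dots,\psi_3$. So (15) has a solution at $\delta=0$, continuous in $\sigma$, with a non-singular block triangular Jacobian. The implicit function theorem gives bounded solutions for all small $\delta$, uniformly in $\sigma$.

*Conclusion.* Let $R$ be the half-turn fixing $e$ and $\nu=(p_0+p_1)/\|p_0+p_1\|$. Lemma 3.2 applies with $(R_k)=(I,R,I,R)$, since $\nu^Tp_0=\cos(\omega/2)$. Rotate the problem by $\Psi$, and extend $G$ by $\sigma I$ on $W^\perp$.

Since $g_0^Ts_0<0$, there is a p.d. matrix $B_0$ with $B_0s_0=-g_0$. By induction, each $d_k$ is parallel to $s_k$, and (13) shows that the exact line search returns $x_{k+1}$. Exact steps on a quadratic satisfy (2). Also $1-\rho^2=O(\sigma/n)$.

It remains to choose $\omega$ and $\sigma$. For $\omega=\pi/3$, condition (12) holds for $0\le\sigma\le\frac12$, and $\mathrm{cond}(G)\le C_0/\sigma$ with an absolute constant $C_0$. If $\kappa\ge2C_0$, take $\sigma=C_0/\kappa$.

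If $\kappa_1\le\kappa<2C_0$, take $\sigma=1$. As $\omega\to\pi/2$, we have $\chi\to-\frac12$, and $G$ at $\delta=0$ tends to $I$. A fixed $\omega$ close enough to $\pi/2$ therefore gives $\mathrm{cond}(G)\le\kappa_1$ for all small $\delta$. In both cases (1) follows from (13). □

The slowdown is not caused by an ill conditioned $B_0$. Moving $x_0$ back to $x_1-u_0$ leaves all later iterates unchanged. It also keeps the angle between $-g_0$ and $u_0$ away from $\pi/2$, so that $\mathrm{cond}(B_0)$ can be bounded independently of $n$.

## 5. A LOWER BOUND FOR DIRECTION (I)

Direction (I) is the one tested in Reference [1]. Its additional BFGS update does not remove the factor $n$.

**Theorem 5.1**
There are absolute constants $n_0,\kappa_0,C$ with the following property. If $n\ge n_0$ and $\kappa\ge\kappa_0$, there exist $f\in\mathscr F(\kappa)$, a point $x_0$ and a p.d. matrix $B_0$ such that method (I), with the matrices (5) and exact line searches, satisfies (1) and (2).

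The steps will follow four edges of a tetrahedron. In $W\cap e^\perp\cong\mathbb R^3$ set, with indices modulo 4,

$$p_0(\tau)=(1,1,\tau),\quad p_1(\tau)=(1,-1,-\tau),\quad p_2(\tau)=(-1,1,-\tau),\quad p_3(\tau)=(-1,-1,\tau).$$

Put $p'_k(\tau)=p_k(1/\tau)$. Then $p_j'^Tp_k$ equals $3$ if $j=k$, and $-1$ otherwise. At $\tau=1$ define

$$u_k^*=\frac{p_{k+1}-p_k}{\sqrt8},\qquad y_k^*=-p_k+(-1)^k\sqrt{3/2}\;e,\qquad b_k^*=-\frac{2u_{k+1}^*+u_{k+2}^*}{\sqrt3}.\tag{17}$$

Here $\alpha=2/3$, $b_k^*\perp y_k^*$ and $b_k^{*T}u_k^*=1/\sqrt3$. Thus $b_k^*$ is admissible at $\delta=0$, and (9) gives $a_k^*=(-1)^ke$.

Before proving the theorem, we perturb these data into an exact cycle of gradients and directions. All implied constants in this section are absolute.

**Lemma 5.2**
There is $K_0\ge1$ such that the following holds for all small $\delta>0$ and all $\sigma\in(0,1]$. Put $\eta=K_0\delta$ and $\rho=1-\sigma\eta^2$. There exist $g_k\in W$, with $g_0=e$ and $g_{k+4}=\rho^4g_k$, and 4-periodic unit vectors $u_k,b_k$, such that $b_k$ is admissible for $u_k$ and the direction $v_k$ of $y_k=g_{k+1}-g_k$, and

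$$u_k^Tg_{k+1}=0,\qquad u_{k+1}^Ty_k=0,\qquad Z_kg_{k+2}\parallel2u_{k+1}+u_{k+2},\tag{18}$$

$$u_k=u_k^*+O(\eta),\qquad b_k=b_k^*+O(\eta),\qquad y_k=\rho^k\eta\,\big(y_k^*+O(\eta)\big).\tag{19}$$

*Proof*
At first regard $\eta$ and $\delta$ as independent. Given $\tau$ and $\xi_0,\dots,\xi_3$ with $\sum\xi_k=0$, define a 4-periodic sequence by $h_0=0$ and $h_{k+1}=h_k-p'_k(\tau)+\xi_ke$. Put $g_k=\rho^k(e+\eta h_k)$. Then $v_k$ is the direction of $\rho h_{k+1}-h_k-\sigma\eta e$, which is smooth at $\eta=0$.

Introduce four small vector parameters $\psi_k\in W$, and set

$$w_k=-(2u_{k+1}+u_{k+2}),\qquad b_k=\frac{w_k+\psi_k}{\|w_k+\psi_k\|}.$$

Impose the two equations (8) and the first two equations (18). These are 16 equations in 16 unknowns: four points $u_k$ of the unit sphere, $\tau$, and three of the $\xi_k$. When $\eta$, $\delta$ and the $\psi_k$ vanish, (17) is a solution. We check that its Jacobian is non-singular.

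At these parameter values, the twelve equations other than the second of (8) are equivalent, by constant linear combinations, to $u_k\perp e,p'_{k-1},p'_{k-2}$. They determine $u_k$, non-degenerately, as the direction of $p_{k+1}-p_k$. Put

$$\sin\omega_k=\frac4{\|p'_k\|\,\|p_{k+1}-p_k\|},\qquad\text{so that}\qquad\alpha_k=\frac{\|p'_k\|\sin\omega_k}{\sqrt{\|p'_k\|^2+\xi_k^2}}.$$

The vector $b_k$ lies in the plane orthogonal to $e$ and $p'_k$. At $\tau=1$ it is the direction of the projection of $u_k$ on that plane. Hence $(b_k^Tu_k)^2=\cos^2\omega_k+O((\tau-1)^2)$. To first order, the remaining four equations are therefore $\alpha_k=\sin^2\omega_k$, that is,

$$\xi_k^2=\|p'_k\|^4\,\|p_{k+1}-p_k\|^2/16-\|p'_k\|^2.$$

The norm $\|p'_k\|$ does not depend on $k$. The squared edge length is $4+4\tau^2$ for even $k$ and $8$ for odd $k$. So, for a constant $c$, the linearized equations are

$$\sqrt6\,d\xi_k=(c+9/2)\,d\tau\quad(k\text{ even}),\qquad\sqrt6\,d\xi_k=-c\,d\tau\quad(k\text{ odd}).$$

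Their sum gives $d\tau=0$, and then $d\xi_k=0$. This proves non-singularity.

For small $\eta$, $0<\delta\le\eta$ and $\|\psi_k\|\le\eta$, the implicit function theorem gives a solution which is continuous in the $\psi_k$ and satisfies (19). In particular $a_k=(-1)^ke+O(\eta)$.

It remains to obtain the last condition in (18). Write $\hat g=e+\eta h_{k+2}$. From $u_{k+1}^Tg_{k+2}=u_{k+2}^Tg_{k+3}=0$ we get

$$w_k^T\hat g=\rho^{-k-2}u_{k+2}^Ty_{k+2}=\sqrt2\,\eta+O(\eta^2).$$

Hence $\eta/6\le b_k^T\hat g=O(\eta)$. By (10),

$$Z_k\hat g=\frac{b_k^T\hat g}{\varepsilon_k}\,b_k+z_k,\qquad z_k=\hat g-(1-\varepsilon_k)(a_k^T\hat g)a_k-(b_k^T\hat g)b_k=O(\eta).$$

This vector is parallel to $w_k$ if

$$\psi_k=-\frac{\varepsilon_k\|w_k+\psi_k\|}{b_k^T\hat g}\,z_k,\qquad k=0,\dots,3.$$

The right-hand sides are continuous in $\psi_0,\dots,\psi_3$. Their norms are at most $K_0\delta$, where $K_0\ge1$ does not depend on $\eta/\delta$. For $\eta=K_0\delta$ they map the product of the four balls $\|\psi_k\|\le\eta$ into itself. Brouwer's theorem gives a fixed point. □

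We also use the following extension theorem [13]; for finite families see Reference [14]. Suppose that an arbitrary family of triples $(x_i,g_i,F_i)$ satisfies

$$F_i-F_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2L'}\qquad\text{for all }i,j.\tag{20}$$

Then some convex function with $L'$-Lipschitz gradient has value $F_i$ and gradient $g_i$ at each $x_i$.

*Proof of Theorem 5.1*
*The points.* Take the data of Lemma 5.2. For a 4-periodic sequence $\ell_k$ with $\ell_0=\sqrt8$, set

$$s_k=\rho^k\eta\,\ell_ku_k,\qquad x_k=-\frac1{1-\rho^4}\sum_{i=k}^{k+3}s_i,\qquad F_k=\tfrac12g_k^Tx_k.$$

Then $x_{k+1}-x_k=s_k$ and $x_{k+4}=\rho^4x_k$. By (18), $F_{k+1}-F_k=\frac12y_k^Tx_k$.

Choose $\ell_1,\ell_2,\ell_3$ so that $F_k-F_{k+1}=3\eta^2$ for $k=0,1,2$. This is the linear system

$$\eta^{-2}\,y_k^T\sum_{i=k}^{k+3}s_i=6(1-\rho^4),\qquad k=0,1,2.$$

It is an $O(\eta)$ perturbation of the system $-p_k^T\sum_i\ell_iu_i^*=0$, whose unique solution is $\ell_i=\sqrt8$. Hence $\ell_i=\sqrt8+O(\eta)$. It follows that $\sum_{i=0}^3s_i=O(\eta^2)$, and so $x_k=O(1/\sigma)$.

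For $0\le j,k\le3$, with error $O(\eta^3)$,

$$y_j^Ts_k=\begin{cases}4\eta^2&j=k,\\-4\eta^2&j\equiv k+1\pmod4,\\0&\text{otherwise.}\end{cases}\tag{21}$$

Using $g_j^Ts_k=(g_j-g_{k+1})^Ts_k$, we obtain

$$2(1-\rho^4)F_0=\sum_{0\le j\le k\le3}y_j^Ts_k=12\eta^2+O(\eta^3).$$

Thus $F_0=(\frac32+O(\eta))/\sigma$, and $F_0-F_4=(1-\rho^8)F_0=12\eta^2+O(\eta^3)$. For $0\le k\le3$ we therefore have

$$F_k\ge1/\sigma,\qquad F_k-F_{k+1}=3\eta^2+O(\eta^3),\qquad-g_k^Ts_k=4\eta^2+O(\eta^3).\tag{22}$$

*The function.* For $0\le i,j\le3$ let $D_{ij}=F_i-F_j-g_j^T(x_i-x_j)$. By (21) and (22), with error $O(\eta)$,

$$\frac{D_{ij}}{\eta^2}=\begin{cases}3(j-i)-4(j-i-1)&i<j,\\-3(i-j)+4(i-j)&i>j.\end{cases}$$

Hence $D_{ij}\ge\eta^2/2$ for $i\ne j$.

Consider all triples $(\beta x_i,\beta g_i,\beta^2F_i)$ with $\beta\ge0$ and $0\le i\le3$. They include the whole trajectory and the triple $(0,0,0)$. For two of them, indexed by $(\beta,i)$ and $(\beta',j)$, the left-hand side of (20) is

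$$D=\big(\beta\sqrt{F_i}-\beta'\sqrt{F_j}\big)^2+\beta\beta'\Big(D_{ij}-\big(\sqrt{F_i}-\sqrt{F_j}\big)^2\Big).$$

If $i=j$, then $D\ge(\beta-\beta')^2/\sigma$. If $i\ne j$, the first square is at least $(\beta-\beta')^2/(2\sigma)-\beta\beta'(\sqrt{F_i}-\sqrt{F_j})^2$. Since $(\sqrt{F_i}-\sqrt{F_j})^2=O(\eta^4)$, this gives

$$D\ge\frac{(\beta-\beta')^2}{2\sigma}+\frac{\beta\beta'\eta^2}4.$$

Put $\Delta x=\beta x_i-\beta'x_j$ and $\Delta g=\beta g_i-\beta'g_j$. We have $x_i=O(1/\sigma)$ and $g_i=O(1)$, while $x_i-x_j$ and $g_i-g_j$ are $O(\eta)$. In both cases, therefore,

$$\sigma\|\Delta x\|^2+\|\Delta g\|^2\le C_1D$$

for an absolute constant $C_1\ge1$.

Let $\mu=\sigma/C_1$, and subtract the values and gradients of $\mu\|x\|^2/2$ from the data. The new data satisfy (20) with $L'=2C_1$, because

$$D-\tfrac\mu2\|\Delta x\|^2\ge\tfrac12D,\qquad\|\Delta g-\mu\Delta x\|^2\le2C_1D.$$

Extend them and add the quadratic back. This yields $f\in\mathscr F(3C_1^2/\sigma)$ on $W$, with $f(x_k)=F_k$, $\nabla f(x_k)=g_k$ and $\min f=0$. Take $\kappa_0=3C_1^2$ and $\sigma=\kappa_0/\kappa$.

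*The iteration.* Let $R$ fix $e$ and act on $\mathbb R^3$ as the quarter-turn $(z_1,z_2,z_3)\mapsto(-z_3,z_2,z_1)$. Then $-R$ maps the data (17) with index $k$ to those with index $k+1$. Lemma 3.2 applies with $\vartheta_k=(-1)^k$, $R_k=R^k$ and $\nu=(0,1,0)$, since $|\nu^Tu_0^*|=1/\sqrt2$. Rotate the problem by $\Psi$, and extend $f$ to $\mathbb R^n$ by adding $\mu\|x_{W^\perp}\|^2/2$.

Since $s_{k+1}^Tg_{k+2}=0$, formula (6) gives

$$d_{k+2}=-V_{k+1}^TX_k^{-1}g_{k+2}.$$

The matrix $V_{k+1}^T$ annihilates $u_{k+1}$ and fixes $u_{k+2}$. By (18), $d_{k+2}$ is parallel to $u_{k+2}$, and the exact line search returns $x_{k+3}$.

To start the induction, choose $\theta$ with $g_0^T(u_1+\theta u_0)=0$. Put $\Gamma=[g_0,\ g_1]$ and $Y=-[u_0,\ u_1+\theta u_0]$. The matrix $Y^T\Gamma$ is diagonal and p.d. Hence

$$B_0^{-1}=Y(Y^T\Gamma)^{-1}Y^T+I-\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$$

is p.d. and maps $\Gamma$ to $Y$. It gives $d_0=u_0$ and $d_1=u_1$.

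By (22) and self-similarity, every step satisfies (2), and $F_{k+1}\ge(1-4\sigma\eta^2)F_k$. Since $\sigma\eta^2=\kappa_0K_0^2/((n-2)\kappa)$, this proves (1). □

## 6. ALTERNATIVE CHOICES OF THE ALGEBRA

The criterion of Reference [1] only requires the algebra to contain a p.d. solution of the secant equation. It is met if, in (4), one uses any two vectors $r,\tilde r$ with positive entries, equal norms and cosine $\alpha$. The eigenvalues of $X(s,y)$ are then $(\|y\|/\|s\|)\,\tilde r_i/r_i$. This criterion alone gives no complexity bound.

**Corollary 6.1**
Fix $n\ge4$ and $\kappa>1$, with $\kappa\ge\kappa_0$ for direction (I). For every $N$, there are a rule $\alpha\mapsto(r,\tilde r)$ meeting the criterion, a function in $\mathscr F(\kappa)$ and initial data such that $N$ exact steps do not halve the error.

*Proof*
The vectors (7) meet the criterion for every $\delta>0$, whether or not $\delta=(n-2)^{-1/2}$. Sections 3–5 apply unchanged and give (1) with $\delta^2$ in place of $1/n$. Let $\delta$ be small. □

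On the other hand, a better pair removes the dimension from the bounds.

**Corollary 6.2**
Replace (3) by

$$r=[\varepsilon'\sqrt{n-1}\ \ 1\ \cdots\ 1]^T,\qquad\tilde r=[\sqrt{n-1}\ \ \varepsilon'\ \cdots\ \varepsilon']^T,\qquad\varepsilon'=\frac\alpha{1+\sqrt{1-\alpha^2}}.\tag{23}$$

Then a step still costs $O(n)$ operations, and Theorem 2.1 holds with $K=2$.

*Proof*
The cosine of the angle between $r$ and $\tilde r$ is $2\varepsilon'/(1+\varepsilon'^2)=\alpha$. The ratios $\tilde r_i/r_i$ are $1/\varepsilon'$ and $\varepsilon'$, and $\alpha/\varepsilon'\le2$. □

The matrix produced by (23) is known. It is an optimally conditioned, scaled symmetric rank-one update of the identity [15, 16]; see also Reference [17].

## 7. WORST-CASE PERFORMANCE

Table I gives the worst-case number of steps (2) needed to reduce $f-\min f$ by a factor $T\ge2$ on $\mathscr F(\kappa)$. The lower bounds hold in the ranges of $n$ and $\kappa$ stated in Theorems 4.1 and 5.1.

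Table I. Worst-case number of iterations of Algorithm 1.

| Vectors $r,\tilde r$ | Direction (I) | Direction (II) |
|---|---|---|
| Pair (3), from Reference [1] | $\Omega(n\kappa\log T)$ and $O(n\kappa^2\log T)$ | $\Theta(n\kappa\log T)$ |
| Pair (23) | $O(\kappa^2\log T)$ | $O(\kappa\log T)$ |

For fixed $\kappa$ and $T$ in these ranges, the total worst-case cost of computing the directions is thus $\Theta(n^2)$ with the original pair, and $\Theta(n)$ with the pair (23).

The lower bounds use specially chosen initial data and exact arithmetic, and we do not claim that the cycles are stable. For direction (I), we have not determined the exponent of $\kappa$, nor whether the factor $n$ occurs on quadratics. The results do not concern Algorithm 2 of Reference [1].
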